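# Separating Model Complexity from Tail Uncertainty in Partial AUC Optimization: Minimax Rates for the Square Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial AUC (PAUC) evaluates a scorer on the hardest $\alpha$-fraction of positives and $\beta$-fraction of negatives. For its square-loss surrogate, the generalization theorem of Jiang et al. yields an excess risk of order $\sqrt{L^*V/m}+V/m$. Here $m=\min(\alpha n_+,\beta n_-)$, $V$ is a log-covering number of the class, and $L^*$ is the best risk in the class. We improve this to $V/m+L^*/\sqrt m$, so that model complexity no longer enters the slow term. The bound needs no assumption on the distribution. It is attained by empirical risk minimization on convex classes and by an average of two scorers on arbitrary classes. Lower bounds show that both terms are necessary, and they identify the minimax rate jointly in the class size, the sample sizes and the levels $\alpha,\beta$. Finally, for every distribution the slow term disappears at most levels, leaving the rate $V/m$ with leading constant exactly one.

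**Index Terms:** Partial AUC, oracle inequality, minimax rate, aggregation, conditional value-at-risk.

## 1 Introduction

The area under the ROC curve (AUC) measures how well a scorer ranks positives above negatives. When an application can use only part of the curve, one optimizes a partial AUC instead. Two versions are standard:

- The one-way PAUC (OPAUC) compares all positives with the highest-scored $\beta$-fraction of negatives.
- The two-way PAUC (TPAUC) also keeps only the lowest-scored $\alpha$-fraction of positives.

The effective sample size is therefore $m=\min(\alpha n_+,\beta n_-)$, and the instances that count depend on the scorer being learned.

The strongest guarantee we know for the square-loss PAUC risk $\mathcal R$ is due to Jiang et al. [1, Thm. 5 and its TPAUC version]. At fixed confidence, with the log-covering number $V$ and the parameter $K$ made explicit (see Rem. 1), it reads

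$$\mathcal R(f)\le \frac{K}{K-1}\hat{\mathcal R}(f)+O\Big(\frac{KV}{m}\Big)\qquad\text{for all } f\in\mathcal F,\ K>1. \tag{1}$$

The remainder has order $1/m$ only while the leading factor stays away from one. Optimizing $K$ bounds the excess risk of empirical risk minimization (ERM) by $\sqrt{L^*V/m}+V/m$.

**We show that the product $KV$ can be replaced by the sum $K+V$ for a suitably learned scorer, and we determine the resulting optimal rate.** The slow fluctuations come from two scalars, one for each tail, however rich the class is. Tab. 1 gives a comparison.

*Table 1. Excess risk at fixed confidence, up to absolute constants.*

| Result | Learner | Levels | Excess risk |
|---|---|---|---|
| Jiang et al. [1] | ERM | all | $\sqrt{L^*V/m}+V/m$ |
| Thm. 1 | two-scorer average, or ERM if $\mathcal F$ is convex | all | $V/m+L^*/\sqrt m$ |
| Thm. 3 | same | most | $V/m$ |
| Thm. 2, lower bound for $M$ scorers | any | $\alpha,\beta\le 1/2$ | $(\log M)/m+1/\sqrt m$ |

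Our contributions are as follows.

- We prove an oracle inequality with leading constant one under the covering assumption of [1]. The estimator has no tuning parameter.
- We prove matching lower bounds. They also show that a learner restricted to a nonconvex class cannot in general improve on the rate given by (1).
- We show that the rate $V/m$ holds with leading constant one at most levels $(\alpha,\beta)$, although it fails in the worst case even for two scorers.

Sec. 2 discusses earlier work and Sec. 3 fixes the setting. Sec. 4 constructs the estimator, Sec. 5 states the guarantees, and Sec. 6 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Generalization Analysis for PAUC

Narasimhan and Agarwal [2] proved uniform convergence at rate $n^{-1/2}$ for OPAUC, and Yang et al. [3] treated TPAUC. Shao et al. [4] used an instance-wise reformulation to obtain Rademacher bounds for real-valued scorers. Sharper remainders were given in [5] and, with explicit dependence on $\alpha,\beta$, in [1], which uses local Rademacher complexities [6]. The algorithms of [7], [8] address the cost of minimizing the empirical objective, which is a separate question from ours.

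### 2.2 Learning with Tail Risks

PAUC risks are two-sample analogues of the conditional value-at-risk (CVaR) [9]. Generalization bounds for CVaR appear in [10], and in [11] for heavy tails. For $M$ hypotheses, arbitrary bounded losses and tail mass $\tau$, Mansouri [12] gives the minimax rate $\sqrt{\log M/(n\tau)}$. We use the curvature of the square loss to take the complexity out of the square root.

### 2.3 Aggregation

In least-squares regression the optimal excess risk over $M$ functions is $(\log M)/n$ [13], and procedures that select one of the functions cannot attain it [14]. It is attained by the star algorithm [15], by $Q$-aggregation [16] and by midpoint procedures [17], [18]. We borrow the idea of averaging two distant near-minimizers from these works, and our criterion resembles $Q$-aggregation on two atoms. Lem. 3 uses the offset symmetrization of [19]. These results do not transfer directly to PAUC: by Thm. 2(b), their rate is false here.

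## 3 Preliminaries

### 3.1 Notations

We observe independent i.i.d. samples of sizes $n_+,n_-$ from laws $P_+,P_-$ on $\mathcal X$. For a labelled i.i.d. sample, condition on the labels. We write $n=n_++n_-$, $Pg=\int g\,dP$ and $[u]_+=\max(u,0)$. A hat on a quantity built from $P_\pm$ means that the empirical laws $\hat P_\pm$ are substituted.

The index $i$ ranges over $\{+,-\}$, and $\bar\imath$ is the other class. For $\alpha,\beta\in(0,1]$ put

$$\alpha_+=\alpha,\qquad \alpha_-=\beta,\qquad m_i=\alpha_in_i,\qquad m=\min(m_+,m_-),$$

and assume $m\ge1$. The letters $C,c$ denote positive absolute constants that may change between lines.

A scorer is a map $f:\mathcal X\to[0,1]$. Let $\mathcal F$ be a class of scorers satisfying the usual measurability conditions. Let $\mathcal N(\mathcal F,u)$ be its largest $L_1(\mu)$ covering number at radius $u$ over finitely supported laws $\mu$. For $\delta\in(0,1)$ set

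$$V=\log\mathcal N(\mathcal F,1/n)+\log n,\qquad t=\log\frac e\delta,\qquad \varepsilon=\frac{V+t}{m},\qquad \rho_i=\sqrt{\frac{(1-\alpha_i)t}{m_i}}.$$

The assumption of [1], a uniform $L_2$ entropy bound $D\log^h(R/u)$, gives $V\le D\log^h(Rn)+\log n$. A class of $M$ scorers has $V\le\log(Mn)$.

### 3.2 Partial AUC Risks

For a scorer $f$, put $U_+=1-f$ and $U_-=f$. Call a probability measure $Q_i$ *feasible* if $Q_i\le P_i/\alpha_i$. The normalized square-loss TPAUC risk is

$$\mathcal R(f)=\max_{Q_\pm\text{ feasible}}\iint\big(U_+(x)+U_-(x')\big)^2\,dQ_+(x)\,dQ_-(x'). \tag{2}$$

The integral equals $Q_+U_+^2+Q_-U_-^2+2(Q_+U_+)(Q_-U_-)$. It is therefore maximized by the *tail measures*, which keep the $\alpha_i$-fraction of $P_i$ with the largest $U_i$, splitting ties if needed.

Thus (2) is the usual risk. OPAUC is the case $\alpha=1$, and $\hat{\mathcal R}$ is the empirical objective of [1] when $m_\pm$ are integers. We have $0\le\mathcal R\le4$. Write $L^*=\inf_{\mathcal F}\mathcal R$ and $\hat L=\inf_{\mathcal F}\hat{\mathcal R}$.

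**Remark 1.** The theorem in [1] is printed for a min-max value that equals $\mathcal R(f)-1$. In that form it fails for a perfect scorer and fixed $K$. We read it with the constant restored, and with the factor $K$ that appears in its proof, which gives (1). Inequality (1) is rederived in Appx. B.1, so nothing below depends on this reading.

## 4 Learning Partial AUCs: From Thresholds to Pairs

### 4.1 Challenges and Roadmap

There are two obstacles.

**(C1)** The loss is curved only on the selected tails, and these move with $f$. Scorers of equal risk can have very different instance-wise losses, even in a convex class.

**(C2)** For a nonconvex class we must average scorers. An average has its own quantiles, and estimating them for all pairs could bring back the error we want to remove.

For (C1), we show that curvature fails only along one scalar per tail (Lem. 2). For (C2), we estimate a lower bound on the gain from averaging that involves only the two original scorers (Sec. 4.4).

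### 4.2 Threshold Reformulation

We use the threshold formula of [9], as in [1], [4]. A *state* is a triple $\xi=(f,s_+,s_-)\in\mathcal F\times[0,1]^2$. Define

$$W_i=[U_i-s_i]_+,\qquad w_i=P_iW_i/\alpha_i,\qquad v_i=P_iW_i^2/\alpha_i,$$

$$A_i=s_i+w_i,\qquad B_i=s_i^2+2s_iw_i+v_i,\qquad \Psi(\xi)=B_++B_-+2A_+A_-.$$

We also need an instance-wise loss and a scalar for each class:

$$g_i=W_i^2+2(s_i+A_{\bar\imath})W_i,\qquad \lambda_i=s_i^2+2s_iA_{\bar\imath}+B_{\bar\imath}.$$

Both are nonnegative, and neither involves $\alpha_i$. Let $\Xi=\{\xi:A_+,A_-\le2\}$.

**Lemma 1 (Threshold Reformulation).** *Every feasible $Q_i$ satisfies $Q_iU_i\le A_i$ and $Q_iU_i^2\le B_i$. We have $\mathcal R(f)=\min_{s_\pm}\Psi(f,s_+,s_-)$, and the minimum is attained with $A_\pm\le1$. The same holds with hats. Moreover,*

$$\Psi=\lambda_i+\frac{P_ig_i}{\alpha_i},\qquad \hat\Psi-\Psi=\sum_i\frac{(\hat P_i-P_i)g_i}{\alpha_i}+2(\hat w_+-w_+)(\hat w_--w_-). \tag{3}$$

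*On $\Xi$ we have $g_i\le5$ and $\Psi\le14$.*

### 4.3 Curvature up to Two Scalars

For states $\xi,\xi'$, primes mark quantities belonging to $\xi'$, and $\Delta$ denotes a difference, as in $\Delta g_i=g_i-g_i'$. The gain from averaging is

$$J(\xi,\xi')=\tfrac12\Psi(\xi)+\tfrac12\Psi(\xi')-\mathcal R\big(\tfrac{f+f'}2\big).$$

**Lemma 2 (Curvature).** *For $\xi,\xi'\in\Xi$ we have $0\le J\le14$ and*

$$\frac{\operatorname{Var}_{P_i}(\Delta g_i)}{\alpha_i}\le400\,J+4(1-\alpha_i)(\Delta\lambda_i)^2.$$

Without the last term, this would give a Bernstein condition on convex classes. That term depends only on a scalar, so its statistical cost does not grow with $V$.

### 4.4 The Estimator

Let $\pi(\xi)=\sum_i[A_i-1]_+^2$ and $\Phi=\Psi+\pi$. The penalty $\pi$ vanishes at the thresholds of Lem. 1 and serves only to keep states bounded. Let $\hat\Xi=\{\xi:\hat A_+,\hat A_-\le3/2\}$ and

$$\hat d(\xi,\xi')=\frac1{1600}\max_i\Big[\frac{\operatorname{Var}_{\hat P_i}(\Delta\hat g_i)}{\alpha_i}-32(1-\alpha_i)(\Delta\hat\lambda_i)^2\Big]_+.$$

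Choose $\xi,\xi'\in\hat\Xi$ that minimize

$$\hat\Phi(\xi)+\hat\Phi(\xi')-\hat d(\xi,\xi') \tag{4}$$

to within $1/n$, and output $\hat f=(f+f')/2$. The procedure does not use $V$, $\delta$ or $L^*$.

## 5 Generalization Analysis

Throughout, $\hat f$ is the estimator of Sec. 4.4. **If $\mathcal F$ is convex, $\hat f$ may instead be any element of $\mathcal F$ with $\hat{\mathcal R}(\hat f)\le\hat L+1/n$.** This covers minimizers of the unbiased objective of [1].

### 5.1 Upper Bound

**Theorem 1 (Sharp Oracle Inequality).** *For all $P_\pm$, $\alpha,\beta$ and $\delta$, with probability at least $1-\delta$,*

$$\mathcal R(\hat f)\le L^*+C\,\frac{V+t}{m}+CL^*\Bigg(\sqrt{\frac{(1-\alpha)t}{\alpha n_+}}+\sqrt{\frac{(1-\beta)t}{\beta n_-}}\Bigg), \tag{5}$$

*and, simultaneously for all $K>1$,*

$$\mathcal R(\hat f)\le\frac K{K-1}\,\hat L+C\,\frac{V+Kt}{m}. \tag{6}$$

**Remark 2.** Bound (6) has the form of (1), with $KV$ replaced by $V+K$ at fixed confidence. By (5), excess risk $\epsilon$ is reached once $m\gtrsim V/\epsilon+(L^*/\epsilon)^2$, whereas (1) requires $m\gtrsim V/\epsilon+VL^*/\epsilon^2$. For example, if $V\asymp\sqrt m$ and $L^*\asymp1$, the rate improves from $m^{-1/4}$ to $m^{-1/2}$. For OPAUC, the scarce positive class contributes no slow term.

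### 5.2 Lower Bounds

Put $\bar\rho=\sqrt{(1-\alpha)/m_+}+\sqrt{(1-\beta)/m_-}$. A learner maps the sample to a scorer and may be randomized. It is *proper* if its output lies in $\mathcal F$.

**Theorem 2 (Lower Bounds).** *In each row below there is a class $\mathcal F$ on a finite space with the following property. For every learner of the given type, some $(P_+,P_-)$ satisfies both the condition on $L^*$ and the lower bound on $\mathbb E[\mathcal R(\text{output})-L^*]$. Here $k$ is a positive integer.*

| | Parameters | Class | Learner | $L^*$ at most | Lower bound |
|---|---|---|---|---|---|
| (a) | $k\le m/16$ | $2^k$ scorers | any | $k/m$ | $ck/m$ |
| (b) | none | two scorers | any | $1$ | $c\bar\rho$ |
| (c) | $0<L\le1/2$ | a line segment | proper | $L$ | $cL\bar\rho$ |
| (d) | $k/m\le L\le1$ | $2^k$ scorers | proper | $L$ | $c\sqrt{Lk/m}$ |

**Corollary 1 (Minimax Rate).** *Let $2\le M\le2^{m/16}$. Suppose that $M\ge n$, or that $\alpha,\beta\le1/2$ and $m\ge\log^2n$. Then*

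$$\sup_{|\mathcal F|\le M}\ \inf_{\tilde f}\ \sup_{P_\pm}\ \mathbb E\big[\mathcal R(\tilde f)-L^*\big]\ \asymp\ \frac{\log M}{\alpha n_+}+\frac{\log M}{\beta n_-}+\sqrt{\frac{1-\alpha}{\alpha n_+}}+\sqrt{\frac{1-\beta}{\beta n_-}},$$

*where the infimum is over all learners and the implied constants are absolute.*

**Remark 3.** By (b), no learner achieves $\tilde O(1/m)$ with leading constant one in the worst case. By (c), the factor $L^*$ in (5) is optimal among learners with outputs in the convex hull of $\mathcal F$. By (d), leaving a nonconvex class is necessary. In particular, (6) cannot be turned into a uniform bound on $\mathcal R(f)$ in terms of $\hat{\mathcal R}(f)$ over an arbitrary class, since such a bound would apply to ERM.

### 5.3 Fast Rates at Most Levels

The hard distributions in (b) and (c) are tailored to the level. To quantify this, write $L^*(\alpha,\beta)$ and define

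$$H_+(a)=a\,L^*(a,\beta),\qquad H_-(a)=a\,L^*(\alpha,a)\qquad(0<a\le1),$$

with $H_i(a)=H_i(1)$ for $a>1$. These functions are concave (Lem. 4). For $0<\eta\le1/2$ let

$$\omega_i=\frac{2H_i(\alpha_i)-H_i((1+\eta)\alpha_i)-H_i((1-\eta)\alpha_i)}{\eta\,\alpha_i}.$$

**Theorem 3 (Level-Dependent Bound).** *There is an absolute constant $C_1$ such that the following hold.*

*(a) We have $0\le\omega_i\le L^*$. For each fixed $\eta\in[C_1\sqrt\varepsilon,1/2]$, with probability at least $1-\delta$,*

$$\mathcal R(\hat f)\le L^*+C(\varepsilon+\omega_+\rho_++\omega_-\rho_-).$$

*(b) Fix $P_\pm$, $\mathcal F$, $n_\pm$, $\delta$, levels $\alpha_0,\beta_0\le1/2$, and $p\in(0,1)$. There is a deterministic subset of $[\alpha_0,2\alpha_0]\times[\beta_0,2\beta_0]$ of relative area at least $1-p$ such that, at each of its points $(\alpha,\beta)$, with probability at least $1-\delta$,*

$$\mathcal R(\hat f)\le L^*+\frac Cp\cdot\frac{V+t}{\min(\alpha_0n_+,\beta_0n_-)}.$$

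*The same holds for OPAUC, with $\alpha=\alpha_0=1$ and relative length in $[\beta_0,2\beta_0]$.*

**Remark 4.** Part (b) needs no density or margin assumption. If each $H_i$ has a bounded second derivative near $\alpha_i$, then $\omega_i=O(\eta)$, and part (a) gives the rate $O(\varepsilon)$ at that particular level.

## 6 Conclusion

For square-loss PAUC, model complexity costs $V/m$, and uncertainty about the tails costs a separate $L^*/\sqrt m$. The second cost is unavoidable at worst-case levels and absent at most levels.

The results are statistical: we give no efficient algorithm for (4), and the constants are not optimized. For unrestricted learners, the sharp dependence on a small $L^*$ is not determined here.

## References

[1] Y. Jiang, Q. Xu, H. Shao, Z. Yang, S. Bao, X. Cao, Q. Huang. Closing the approximation gap of partial AUC optimization: A tale of two formulations. arXiv:2512.01213, 2025.

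[2] H. Narasimhan, S. Agarwal. Support vector algorithms for optimizing the partial area under the ROC curve. *Neural Comput.*, 2017.

[3] Z. Yang et al. When all we need is a piece of the pie: A generic framework for optimizing two-way partial AUC. *ICML*, 2021.

[4] H. Shao et al. Asymptotically unbiased instance-wise regularized partial AUC optimization: Theory and algorithm. *NeurIPS*, 2022.

[5] Z. Yang et al. Optimizing two-way partial AUC with an end-to-end framework. *IEEE TPAMI*, 2023.

[6] P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.

[7] D. Zhu et al. When AUC meets DRO: Optimizing partial AUC for deep learning with non-convex convergence guarantee. *ICML*, 2022.

[8] L. Zhou, B. Wang, M. Thai, T. Yang. Stochastic primal-dual double block-coordinate for two-way partial AUC maximization. *TMLR*, 2025.

[9] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.

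[10] Z. Mhammedi, B. Guedj, R. Williamson. PAC-Bayesian bound for the conditional value at risk. *NeurIPS*, 2020.

[11] D. K. Mulumudi, P. Manupriya, G. Aminian, A. Raj. On the generalization and robustness in conditional value-at-risk. arXiv:2602.18053, 2026.

[12] E. M. Mansouri. The privacy price of tail-risk learning. arXiv:2605.16219, 2026.

[13] A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

[14] A. Juditsky, P. Rigollet, A. Tsybakov. Learning by mirror averaging. *Ann. Statist.*, 2008.

[15] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.

[16] G. Lecué, P. Rigollet. Optimal learning with $Q$-aggregation. *Ann. Statist.*, 2014.

[17] S. Mendelson. An unrestricted learning procedure. *J. ACM*, 2019.

[18] V. Kanade, P. Rebeschini, T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. *JMLR*, 2024.

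[19] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 1

Pointwise, $U_i\le s_i+W_i$ and $U_i^2\le s_i^2+2s_iW_i+W_i^2$. Integrating against $Q_i\le P_i/\alpha_i$ gives the two inequalities.

Both are equalities for the tail measure when $P_i(U_i>s_i)\le\alpha_i\le P_i(U_i\ge s_i)$, and such an $s_i\in[0,1]$ exists. Hence $\min_s\Psi=\mathcal R(f)$, and at these thresholds $A_i=Q_iU_i\le1$. The identities (3) follow by expansion.

On $\Xi$ we have $g_i=[U_i^2-s_i^2]_++2A_{\bar\imath}W_i\le5$. Since $W_i\le1-s_i$,

$$B_i\le s_i^2+(1+s_i)w_i\le s_i^2+(1+s_i)(2-s_i)\le3.$$

Thus $\Psi\le3+3+8=14$. ∎

### A.2 Proof of Lemma 2

By symmetry take $i=+$. Let $Q_\pm$ be tail measures of the midpoint $(f+f')/2$, and let $Q=Q_+\otimes Q_-$. Put $Y=U_+(x)+U_-(x')\in[0,2]$ and $S=\Psi-QY^2$. Lem. 1 gives $0\le S\le14$. Since the midpoint has risk $Q(\frac{Y+Y'}2)^2$,

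$$J=\tfrac12(S+S')+\tfrac14Q(\Delta Y)^2. \tag{7}$$

So $J\ge0$. Also $J\le14$, because $\Psi,\Psi'\le14$.

**Step 1: Decomposing the slack $S$.** Define

$$G(x)=Q_-(U_+(x)+U_-)^2,\qquad \kappa=Q_-(s_++U_-)^2,\qquad T=g_+-(G-\kappa).$$

Lem. 1 gives $\kappa\le\lambda_+$. We have $G-\kappa=(U_+-s_+)(U_++s_++2Q_-U_-)$. Therefore:

- where $U_+\ge s_+$, $\;T=2W_+(A_--Q_-U_-)\in[0,4]$;
- elsewhere, $T=\kappa-G\in[0,3]$.

Let $\chi=\alpha\,dQ_+/dP_+$. It takes values in $[0,1]$ and has mean $\alpha$, so $\operatorname{Var}_{P_+}\chi\le\alpha(1-\alpha)$. By (3) and $QY^2=Q_+G$,

$$S=(\lambda_+-\kappa)+\frac1\alpha P_+\big[\chi T+(1-\chi)g_+\big]. \tag{8}$$

All terms on the right are nonnegative. The same identity holds for $\xi'$, with the same $\chi$.

**Step 2: Bounding the variance.** Set

$$E=\Delta g_++\chi\Delta\kappa=\chi(\Delta G+\Delta T)+(1-\chi)\Delta g_+.$$

By convexity of the square,

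$$E^2\le2\chi(\Delta G)^2+2\chi(\Delta T)^2+(1-\chi)(\Delta g_+)^2.$$

We have $(\Delta T)^2\le4(T+T')$ and $(\Delta g_+)^2\le5(g_++g_+')$. Jensen's inequality gives $Q_+(\Delta G)^2\le Q(Y^2-Y'^2)^2\le16Q(\Delta Y)^2$. Hence (7) and (8) yield

$$P_+E^2/\alpha\le32Q(\Delta Y)^2+8(S+S')\le128J.$$

By (8), $|\Delta\kappa-\Delta\lambda_+|\le\max(S,S')$, and $\max(S,S')^2\le14(S+S')\le28J$. Consequently

$$\frac{\operatorname{Var}_{P_+}(\Delta g_+)}\alpha\le256J+2(1-\alpha)(\Delta\kappa)^2\le368J+4(1-\alpha)(\Delta\lambda_+)^2.\qquad∎$$

## Appendix B: Proofs of the Upper Bounds

Fix $\eta\in[C_1\sqrt\varepsilon,1/2]$. The constant $C_1$ will be large, so $\varepsilon$ is smaller than any absolute constant we need. Constants $C$ do not depend on $C_1$. Write

$$r(\xi)=\Phi(\xi)-L^*\ge\pi(\xi),\qquad Z=\hat\Phi-\Phi,\qquad Z_0=\sum_i\frac{(\hat P_i-P_i)g_i}{\alpha_i},\qquad \mathcal E=\varepsilon+\sum_i\omega_i\rho_i.$$

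Fix a deterministic state $\xi^*$ with $A_\pm\le1$ and $r(\xi^*)\le\varepsilon$.

### B.1 Uniform Estimates

**Lemma 3.** *With probability at least $1-\delta/2$, the following holds for both $i$, all pairs of states, and all $\phi=c_1W_i^2+c_2W_i+c_3W_i'^2+c_4W_i'$ with $|c_l|\le10$. Writing $\Lambda_i=(V+t)/n_i$,*

$$|(\hat P_i-P_i)\phi|\le C\sqrt{\Lambda_i\operatorname{Var}_{P_i}\phi}+C\Lambda_i,\qquad |\operatorname{Var}_{\hat P_i}\phi-\operatorname{Var}_{P_i}\phi|\le\tfrac12\operatorname{Var}_{P_i}\phi+C\Lambda_i.$$

*Proof.* Consider a class of $[-1,1]$-valued functions with $L_1(\mu)$-nets of radius $u$ and size $N_0$ for every finitely supported $\mu$. Take a sample of size $\ell$ from $P$ and $a\in(0,1]$, and put

$$X=\sup_h\{(P-\hat P)h-a(P+\hat P)h^2\}.$$

Introduce a ghost sample $(x_j')$ and random signs $\sigma_j$. Jensen's inequality gives

$$\mathbb Ee^{a\ell X}\le\mathbb E\exp\sup_h\sum_{j=1}^\ell\Big\{a\sigma_j\big(h(x_j')-h(x_j)\big)-a^2\big(h(x_j')^2+h(x_j)^2\big)\Big\}.$$

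Replacing $h$ by a net point for the pooled sample changes the sum by at most $6a\ell u$. For a fixed $h$, the exponential has expectation at most one over the signs, since $\cosh z\le e^{z^2/2}$. Thus $X\le6u+(\log N_0+y)/(a\ell)$ with probability at least $1-e^{-y}$.

Apply this to the classes of $\pm h$ and $\pm h^2$, where $h=(\phi-c_5)/80$ and $|c_5|\le40$. Covering two scorers and seven bounded scalars gives $u=C/n$ and $\log N_0\le CV$. Take a union bound over $a=2^{-j}$, $0\le j\le3+\log_2n$.

For $\pm h^2$, the choice $a=1/8$ and the bound $h^4\le h^2$ give

$$|(\hat P_i-P_i)h^2|\le\tfrac27P_ih^2+C\Lambda_i.$$

Minimizing the second moments over $c_5$ proves the variance bound. For $\pm h$ we then get $|(\hat P_i-P_i)h|\le3aP_ih^2+C\Lambda_i/a$. Take $c_5=P_i\phi$ and optimize $a$ over the grid. ∎

We work on this event from now on. Since $\Lambda_i\le\alpha_i\varepsilon$ and $v_i\le w_i$, every state satisfies

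$$|\hat w_i-w_i|+|\hat v_i-v_i|\le C\sqrt{w_i\varepsilon}+C\varepsilon.$$

For small $\varepsilon$ this implies

$$\{\xi:A_\pm\le5/4\}\subset\hat\Xi\subset\Xi. \tag{9}$$

On $\Xi$ it also gives

$$|\hat A_i-A_i|+|\hat\lambda_i-\lambda_i|\le C\sqrt\varepsilon,\qquad P_i(\hat g_i-g_i)^2=4(\hat A_{\bar\imath}-A_{\bar\imath})^2\alpha_iv_i\le C\alpha_i\varepsilon. \tag{10}$$

In particular $|\sqrt{\hat\pi}-\sqrt\pi|\le C\sqrt\varepsilon$. Together with (3), this shows that on $\Xi$

$$|\hat\Psi-\Psi-Z_0|\le C\varepsilon,\qquad |Z-Z_0|\le C\sqrt{r\varepsilon}+C\varepsilon. \tag{11}$$

Finally, $P_ig_i^2\le5\alpha_i\Psi$, so $|\hat\Psi-\Psi|\le C\sqrt{\Psi\varepsilon}+C\varepsilon$ on $\Xi$. Apply this at the empirically optimal thresholds of each $f$, which give a state in $\hat\Xi$. Young's inequality then yields (1). In particular,

$$L^*\le2\hat L+C\varepsilon. \tag{12}$$

### B.2 Locating the Two Scalars

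**Lemma 4.** *Each $H_i$ is nonnegative, nondecreasing and concave, and $0\le\omega_i\le L^*$. There is an interval $I_i$ of length $\omega_i$ such that every state satisfies $\operatorname{dist}(\lambda_i(\xi),I_i)\le r(\xi)/\eta$.*

*Proof.* By Lem. 1, $H_i(a)=\inf_\xi(a\lambda_i+P_ig_i)$ for $a\le1$. This is an infimum of nonnegative, nondecreasing affine functions of $a$. The stated properties follow, and they survive the constant extension to $a>1$.

For every $a>0$,

$$H_i(a)\le a\lambda_i+P_ig_i\le H_i(\alpha_i)+\alpha_ir(\xi)+(a-\alpha_i)\lambda_i.$$

Taking $a=(1\pm\eta)\alpha_i$ proves the distance bound with

$$I_i=\Big[\frac{H_i((1+\eta)\alpha_i)-H_i(\alpha_i)}{\eta\alpha_i},\ \frac{H_i(\alpha_i)-H_i((1-\eta)\alpha_i)}{\eta\alpha_i}\Big].$$

The left endpoint is nonnegative. By concavity and nonnegativity, the right endpoint lies between the left endpoint and $H_i(\alpha_i)/\alpha_i=L^*$. ∎

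### B.3 Estimating the Gain from Averaging

Define the population quantity

$$d(\xi,\xi')=\frac1{6400}\max_i\Big[\frac{\operatorname{Var}_{P_i}(\Delta g_i)}{\alpha_i}-256(1-\alpha_i)(\Delta\lambda_i)^2\Big]_+.$$

Lem. 2 gives $d\le J/16<1$ on $\Xi^2$.

**Lemma 5.** *On $\hat\Xi^2$ we have $d-C\varepsilon\le\hat d\le J+C\varepsilon$.*

*Proof.* By Lem. 3 and (10), each of $\operatorname{Var}_{\hat P_i}(\Delta\hat g_i)$ and $\operatorname{Var}_{P_i}(\Delta g_i)$ is at most four times the other plus $C\alpha_i\varepsilon$. Likewise, each of $(\Delta\hat\lambda_i)^2$ and $(\Delta\lambda_i)^2$ is at most twice the other plus $C\varepsilon$. Hence Lem. 2 gives

$$\operatorname{Var}_{\hat P_i}(\Delta\hat g_i)/\alpha_i\le1600J+32(1-\alpha_i)(\Delta\hat\lambda_i)^2+C\varepsilon.$$

The definition of $\hat d$ gives

$$\operatorname{Var}_{P_i}(\Delta g_i)/\alpha_i\le6400\,\hat d+256(1-\alpha_i)(\Delta\lambda_i)^2+C\varepsilon.$$

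These are the two claims. ∎

Now define the deterministic number

$$\Gamma=\sup_{\xi,\xi'\in\Xi}\big[d(\xi,\xi')-16\,r(\xi)-16\,r(\xi')\big]_+.$$

If $\mathcal F$ is convex, every midpoint has risk at least $L^*$. Then $J\le(r+r')/2$, and so $\Gamma=0$.

### B.4 Chaining over the Two Scalars

**Proposition 1.** *Outside a further event of probability $\delta/4$, every $\xi\in\Xi$ satisfies*

$$|Z(\xi)-Z(\xi^*)|\le\tfrac18\big(r(\xi)+\Gamma\big)+C\mathcal E.$$

*Proof.* Label each state in $\Xi$ by the projection of $(\lambda_+,\lambda_-)$ onto $I_+\times I_-$. Let $N$ be the least integer with $4^Nt\ge V+t$. For $0\le k\le N$, partition the rectangle dyadically into at most $4^k$ cells with side lengths $2^{-k}\omega_\pm$.

In each cell that contains a label, fix an *anchor*: a state with label in that cell whose value of $r$ is within $\varepsilon$ of the infimum over such states. At level zero use $\xi^*$. All these choices are deterministic.

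Given $\xi\in\Xi$, let $\xi_k$ be the anchor of its level-$k$ cell. Put $\xi_{N+1}=\xi$ and $\bar r=r(\xi)+\varepsilon$. The states $\xi_k,\xi_{k+1}$ have labels in the same level-$k$ cell, and both have $r\le\bar r$. For this pair, Lem. 4 and the definition of $\Gamma$ give

$$|\Delta\lambda_i|\le2^{-k}\omega_i+2\bar r/\eta,\qquad d\le\Gamma+32\bar r.$$

Therefore

$$\sqrt{\operatorname{Var}_{P_i}(\Delta g_i)/\alpha_i}\le C\Big(\sqrt{\Gamma+\bar r}+\bar r/\eta+2^{-k}\omega_i\sqrt{1-\alpha_i}\Big). \tag{13}$$

For $k<N$ there are at most $4^{k+1}$ possible pairs $(\xi_k,\xi_{k+1})$, and $|\Delta g_i|\le5$. Apply Bernstein's inequality to each pair with failure probability $e^{-C(t+k)}$. The total failure probability is at most $\delta/4$. For $k=N$ use Lem. 3.

Put $t_k=t+k$ for $k<N$, and $t_N=V+t$. Then every link satisfies

$$\frac{|(\hat P_i-P_i)\Delta g_i|}{\alpha_i}\le C\sqrt{\frac{\operatorname{Var}_{P_i}(\Delta g_i)}{\alpha_i}\cdot\frac{t_k}{m_i}}+C\frac{t_k}{m_i}. \tag{14}$$

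We have $V+t\le4^Nt\le4(V+t)$ and $N\sqrt{t+N}\le C2^N\sqrt t$. It follows that

$$\sum_{k=0}^N\sqrt{t_k}\le C\sqrt{V+t},\qquad \sum_{k=0}^Nt_k\le C(V+t),\qquad \sum_{k=0}^N2^{-k}\sqrt{t_k}\le C\sqrt t.$$

Insert (13) into (14), sum over $k$ and $i$, and use (11). This gives

$$|Z(\xi)-Z(\xi^*)|\le C\sqrt{(\Gamma+\bar r)\varepsilon}+C\bar r\sqrt\varepsilon/\eta+C\mathcal E.$$

The first term is at most $(\Gamma+\bar r)/16+C\varepsilon$. The second is at most $\bar r/16$ once $C_1$ is large enough. ∎

### B.5 Proof of Theorem 3(a)

The bounds on $\omega_i$ are in Lem. 4. On the events above we prove the stronger inequality

$$\mathcal R(\hat f)-L^*\le-\Gamma/2+C\mathcal E. \tag{15}$$

**Convex classes and ERM.** Attach empirically optimal thresholds to $\hat f$. The resulting state $\hat\xi$ lies in $\hat\Xi$, and $\hat\Phi(\hat\xi)\le\hat\Phi(\xi^*)+\varepsilon$. Since $\Gamma=0$, Prop. 1 gives $r(\hat\xi)\le r(\hat\xi)/8+C\mathcal E$. As $\mathcal R(\hat f)-L^*\le r(\hat\xi)$, inequality (15) follows.

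**The estimator of Sec. 4.4.** Subtracting the constant $2L^*+2Z(\xi^*)$ from (4) leaves

$$F(\xi,\xi')=r+r'+\big(Z(\xi)-Z(\xi^*)\big)+\big(Z(\xi')-Z(\xi^*)\big)-\hat d.$$

We first choose a comparison pair in $\hat\Xi^2$.

- If $\Gamma=0$, take $(\xi^*,\xi^*)$, which is allowed by (9).
- If $\Gamma>0$, take a pair with $d-16(r+r')\ge[\Gamma-\varepsilon]_+$. Since $d<1$, both states have $\pi\le r\le1/16$. Hence $A_\pm\le5/4$, and (9) applies again.

In both cases $d-16(r+r')\ge\Gamma-32\varepsilon$. By Prop. 1 and Lem. 5, this pair satisfies

$$F\le\tfrac98(r+r')+\tfrac14\Gamma-d+C\mathcal E\le-\tfrac34\Gamma+C\mathcal E.$$

For the pair chosen by the estimator, the same two results give

$$F\ge\tfrac78(r+r')-\tfrac14\Gamma-J-C\mathcal E.$$

The chosen pair minimizes $F$ to within $1/n\le\varepsilon$, so $\frac78(r+r')-J\le-\Gamma/2+C\mathcal E$. By the definition of $J$ and $\Psi\le\Phi$,

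$$\mathcal R(\hat f)-L^*\le\tfrac12(r+r')-J.$$

This proves (15). ∎

### B.6 Proof of Theorem 1

If $C_1\sqrt\varepsilon>1/2$, both claims follow from $\mathcal R\le4$. Otherwise take $\eta=1/2$. Then (5) follows from (15) and $\omega_i\le L^*$.

For (6), apply Prop. 1 to each $f\in\mathcal F$ at its empirically optimal thresholds. This gives

$$\hat L\ge L^*+Z(\xi^*)-\Gamma/8-C\mathcal E.$$

Combining this with (15) yields $\mathcal R(\hat f)\le\hat L-Z(\xi^*)+C\mathcal E$.

At the fixed state $\xi^*$ we have $P_ig_i^2\le5\alpha_i(L^*+\varepsilon)$. Bernstein's inequality and (11) therefore give

$$|Z(\xi^*)|\le C\sqrt{L^*t/m}+C\varepsilon$$

outside an event of probability $\delta/4$. Also $\mathcal E\le\varepsilon+4\sqrt{L^*t/m}$, since $L^*\le4$. Using (12), we conclude that

$$\mathcal R(\hat f)\le\hat L+C\sqrt{\hat Lt/m}+C\varepsilon\le\Big(1+\frac1K\Big)\hat L+C\,\frac{V+Kt}m.$$

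Since $1+1/K\le K/(K-1)$, this is (6). ∎

### B.7 Proof of Theorem 3(b)

Let $\varepsilon_0=(V+t)/\min(\alpha_0n_+,\beta_0n_-)$ and $\eta=C_1\sqrt{\varepsilon_0}$. We may assume $\eta\le1/2$, as the claim is otherwise trivial. Throughout the rectangle, $\varepsilon\le\varepsilon_0$ and $\rho_i\le\sqrt{\varepsilon_0}$.

Fix $\beta$, and let $H'$ be the right derivative of $H_+$. Concavity gives $0\le H'(a)\le H_+(a)/a\le4$, and

$$\omega_+\le H'((1-\eta)\alpha)-H'((1+\eta)\alpha).$$

A change of variables gives

$$\int_{\alpha_0}^{2\alpha_0}\omega_+\frac{d\alpha}\alpha\le\Big(\int_{(1-\eta)\alpha_0}^{(1+\eta)\alpha_0}-\int_{2(1-\eta)\alpha_0}^{2(1+\eta)\alpha_0}\Big)H'(a)\frac{da}a\le4\log\frac{1+\eta}{1-\eta}\le12\eta.$$

So $\omega_+$ has average at most $24\eta$ over $[\alpha_0,2\alpha_0]$. The same holds for $\omega_-$ as a function of $\beta$.

By Fubini's theorem and Markov's inequality, $\omega_++\omega_-\le48\eta/p$ on a set of relative area at least $1-p$. Apply part (a) at each point of this set. For OPAUC we have $\rho_+=0$, so only the average over $\beta$ is needed. ∎

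## Appendix C: Proofs of the Lower Bounds

We use the two-point argument underlying the methods of Le Cam and Assouad. Suppose two sample laws are at total variation distance at most $1/2$. Let $e_0,e_1\ge0$ be functions of the output with $e_0+e_1\ge\gamma$. Then

$$\mathbb E_0e_0+\mathbb E_1e_1\ge\gamma/2. \tag{16}$$

Exchanging the classes and replacing $f$ by $1-f$ preserves the problem. We may therefore assume $m=m_-$ in (a) and (d). In (b) and (c), we may assume that the negative class gives the larger term of $\bar\rho$, and that $\beta<1$. Below, $\delta_x$ is a point mass.

### C.1 Proof of Theorem 2(a)

Use points $\mathsf p,\mathsf n,x_1,\dots,x_k$, and put $u=1/(2m)$, so that $ku\le1/32$. For $\sigma\in\{0,1\}^k$ let

$$Q_+=u\sum_j\delta_{x_j}+(1-ku)\delta_{\mathsf p},\qquad Q_-^\sigma=u\sum_j\sigma_j\delta_{x_j}+(1-u|\sigma|)\delta_{\mathsf n},$$

$$P_+=\alpha Q_++(1-\alpha)\delta_{\mathsf p},\qquad P_-^\sigma=\beta Q_-^\sigma+(1-\beta)\delta_{\mathsf n}.$$

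The class consists of the scorers with $f_\sigma(\mathsf p)=1$, $f_\sigma(\mathsf n)=0$ and $f_\sigma(x_j)=1-\sigma_j/2$. Under $\sigma$, the measures $Q_+,Q_-^\sigma$ are tail measures of $f_\sigma$. Hence

$$L^*\le\mathcal R(f_\sigma)=u|\sigma|/2+(u|\sigma|)^2/2\le k/m.$$

These measures are feasible for every scorer $f$, so

$$\mathcal R(f)\ge u\sum_j\big[(1-f(x_j))^2+\sigma_jf(x_j)^2\big]\ge\frac{u|\sigma|}2+u\sum_j\big(f(x_j)-f_\sigma(x_j)\big)^2.$$

Flipping one bit changes the sample law by at most $n_-\beta u=1/2$ in total variation. Apply (16) to each coordinate with $\gamma=1/8$, and average over $\sigma$. The average excess risk is at least

$$ku/32-(ku)^2/2\ge k/(128m).\qquad∎$$

### C.2 Proof of Theorem 2(b) and (c)

Use points $\mathsf p,\mathsf a,\mathsf b$, and put $u=\frac1{20}\sqrt{(1-\beta)/m_-}\le\frac1{20}$. For $\theta\in[0,7u]$ let

$$P_-^\theta=\beta(1-\theta)\delta_{\mathsf a}+\big(1-\beta(1-\theta)\big)\delta_{\mathsf b},\qquad Q_-^\theta=(1-\theta)\delta_{\mathsf a}+\theta\delta_{\mathsf b}.$$

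The measure $Q_-^\theta$ is feasible, and it is a tail measure whenever $f(\mathsf a)\ge f(\mathsf b)$.

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, any two of these sample laws have divergence at most $2m_-(7u)^2/(1-\beta)<1/4$. By Pinsker's inequality, (16) applies.

**Part (b).** Let $Q_+=(1-u)\delta_{\mathsf a}+u\delta_{\mathsf b}$ and $P_+=\alpha Q_++(1-\alpha)\delta_{\mathsf p}$. With $z=f(\mathsf a)-f(\mathsf b)$, definition (2) gives

$$\mathcal R_\theta(f)\ge1-2(\theta-u)z+(\theta+u-2u\theta)z^2,$$

with equality if $z\ge0$ and $f(\mathsf p)=1$.

For $\theta_0=u$ the quadratic is minimized at $z_0=0$. For $\theta_1=3u$ it is minimized at $z_1=1/(2-3u)\in[1/2,1]$. In both cases its leading coefficient is at least $u$.

Let $\mathcal F=\{f_0,f_1\}$, where $f_j$ has values $(1,z_j,0)$ on $(\mathsf p,\mathsf a,\mathsf b)$. Then $L^*\le1$, and under $\theta_j$ every scorer has excess risk at least $u(z-z_j)^2$. These two bounds sum to at least $u/8$. By (16), one of the two expected excess risks is at least $u/32$.

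**Part (c).** Let $P_+=\delta_{\mathsf p}$. Let $\mathcal F$ be the segment of scorers $f_y$, $y\in[0,1]$, with values

$$\big(1,\ \sqrt L(1+uy),\ \sqrt L(1-y)\big)$$

on $(\mathsf p,\mathsf a,\mathsf b)$. Then

$$\mathcal R_\theta(f_y)=L\big[(1-\theta)(1+uy)^2+\theta(1-y)^2\big],$$

so $L^*\le\mathcal R_\theta(f_0)=L$.

Under $\theta=0$, comparison with $f_0$ shows that the excess risk of $f_y$ is at least $2Luy$. Under $\theta=7u$, comparison with $f_1$ shows that it is at least $Lu[7(1-y)^2-3(1-y)]$. The two excess risks are nonnegative, and their sum is at least

$$Lu\big[2-5(1-y)+7(1-y)^2\big]\ge Lu.$$

By (16), one of their expectations is at least $Lu/4$. ∎

### C.3 Proof of Theorem 2(d)

Use points $\mathsf p,\mathsf n$ and $x_{j,e}$, where $j\le k$ and $e=\pm1$. Put $u=\frac13\sqrt{k/(Lm)}\le\frac13$ and $P_+=\delta_{\mathsf p}$. For $\sigma\in\{\pm1\}^k$, let $P_-^\sigma$ give mass $\beta L(1+e\sigma_ju)/(2k)$ to $x_{j,e}$ and the remaining mass to $\mathsf n$.

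The class consists of the scorers with $f_\sigma(\mathsf p)=1$, $f_\sigma(\mathsf n)=0$ and $f_\sigma(x_{j,e})=\mathbf 1\{e\ne\sigma_j\}$. Then

$$\mathcal R_\sigma(f_{\sigma'})=\frac{L(1-u)}2+\frac{Lu}k\,\#\{j:\sigma_j\ne\sigma_j'\},$$

so $L^*\le L$.

Flipping one bit gives sample laws with Kullback–Leibler divergence

$$\frac{mLu}k\log\frac{1+u}{1-u}\le\frac13.$$

By Pinsker's inequality and (16), each bit is wrong with probability at least $1/4$ on average over $\sigma$. The average excess risk is therefore at least $Lu/4=\frac1{12}\sqrt{Lk/m}$. ∎

### C.4 Proof of Corollary 1

The estimator does not depend on $\delta$, so we may integrate (5) over $\delta$. This bounds the expected excess risk by $C(\log(Mn)/m+\bar\rho)$. The term $(\log n)/m$ is at most $(\log M)/m$ under the first hypothesis, and at most $\sqrt2\,\bar\rho$ under the second.

The lower bound follows from Thm. 2(a) with $k=\lfloor\log_2M\rfloor$, together with Thm. 2(b). ∎
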